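# Mind the Gap: Learning Unambiguous Symbolic Sanitizers with Lookback, Registers and Unary Guards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Encoders and decoders compute each output character from several input characters. Over a large alphabet this can make the Hankel rank exponential in the bit length of a character, even for a program with one state, so that learning algorithms for ordinary and weighted automata do not apply. We give an exact learning algorithm, using membership and equivalence queries, whose cost depends on a new measure that we call *gap rank*. Gap rank is small for every unambiguous symbolic transducer whose guards test only the current character. Such a transducer may use unbounded lookahead and any number of linearly updated registers, and its outputs may involve arbitrary functions of the last k+1 characters. We prove that a class of these transducers is learnable in polynomial time whenever its restrictions to k+1 consecutive characters are. For fixed k, and for bit-vector guards and terms of polynomial width, this gives an unconditional polynomial time algorithm. The condition on guards cannot be dropped: if pseudorandom functions of logarithmic depth exist, both results fail once a guard may compare two adjacent characters.**

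## I. Introduction

A sanitizer can be analyzed formally once a model of it is available, for example a program in the BEK language [2]. Argyros, Stais, Kiayias and Keromytis [1] showed that such models can be obtained from a remote system by querying it. They identified two obstacles, large alphabets and lookahead, and gave an algorithm for each. They sketched an extension to symbolic transducers, and they proposed machines with registers, which are needed for decoders, as future work.

Decoders present a third obstacle. A UTF-8 decoder assembles one code point from up to four bytes, and a Base64 encoder mixes the bits of neighboring characters. The white-box literature models such programs by transducers whose output terms read a window of the input [4], [5]. The inference algorithm of Botinčan and Babić [5] obtains these terms by symbolic execution, and so it needs the code.

For a black-box learner, windows remove the usual measure of progress. Angluin's algorithm [6] counts the distinct behaviors of prefixes, and its extension to weighted automata [7] counts the linearly independent ones. If a later output depends on the last character of a prefix, both counts can be about as large as the alphabet. Lookahead adds to the difficulty, because several runs are alive at once and the learner sees neither the runs nor the position at which an output character was produced.

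In this paper we replace the cut between a prefix and a suffix by a *gap* of at least k characters. Each way of filling the gap gives a matrix indexed by prefixes and suffixes. No window reaches across the gap, and we show that, as a consequence, every linear combination of these matrices has small rank. Our algorithm searches for a combination of large rank. From the current combination it derives a recurrence that computes the target on long strings from its values on short windows. Whenever the recurrence fails, the rank can be increased.

### A. Limitations

We work in the model of membership and equivalence queries, and the learner must know an upper bound k on the lookback. We show that the equivalence oracle only has to examine short strings, but we do not eliminate it.

The target must be unambiguous. We do not obtain a polynomial time algorithm for arbitrary single-valued transducers. Guards may inspect neither the registers nor earlier characters.

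The general theorem is a reduction to a learner for windows of length k+1. The reduction is polynomial in k, but the window learner that we supply for bit-vector programs is polynomial only when k is fixed. Our hypotheses are one-pass programs over rational numbers, and we do not convert them to BEK. We report no experiments.

### B. Contributions

**Learning Algorithm:** We define gap rank and give a deterministic algorithm that learns any function of bounded gap rank, given a learner for its windows (Theorem 1).

**Learning Sanitizers:** We show that an unambiguous transducer with unary guards, n states and r registers has gap rank at most n(r+2), whatever its alphabet and terms. Learning it therefore reduces to learning its windows (Theorem 2). For bit-vector programs of polynomial width and fixed lookback we also provide the window learner (Theorem 3).

**Hardness:** Assuming pseudorandom functions of logarithmic depth, we show that Theorems 2 and 3 fail for guards that test two adjacent characters for equality (Theorem 4).

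**Cross Checking:** We show that two inequivalent machines of our class differ on a string whose length is linear in k and in their gap ranks (Theorem 5).

Complete proofs are given in the appendix.

## II. Preliminaries

### A. Strings and Codes

The alphabet is $\Sigma=\{0,\dots,B-1\}$, where $B=2^\ell$. Efficient algorithms must be polynomial in $\ell$. We write $w_{i..j}$ for the factor $w_i\cdots w_j$ of $w$, which is the empty string $\varepsilon$ when $j<i$.

A *sanitizer* is a partial function $T:\Sigma^*\to\Sigma^*$. Its *code* is the function $F:\Sigma^*\to\mathbb Z$ with $F(w)=0$ if $T(w)$ is undefined, and

$$F(w)=B^L+\sum_{i=1}^{L}o_iB^{L-i}\qquad\text{if }T(w)=o_1\cdots o_L .$$

The values $T(w)$ and $F(w)$ determine each other. All ranks are taken over $\mathbb Q$. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices.

### B. Symbolic Lookback Transducers

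Fix $k\ge0$. The *window* of $w$ at position $t$ is $\omega_t=(w_{t-k},\dots,w_t)$, where positions outside $w$ hold the character 0. A *term* is an arbitrary function $\gamma:\Sigma^{k+1}\to\mathbb Z$. An *expression* over integer registers $R_1,\dots,R_r$ has the form $\kappa_1R_1+\dots+\kappa_rR_r+\gamma(\omega)$, with integer constants $\kappa_i$ and a term $\gamma$.

**Definition 1.** A *k-lookback transducer with unary guards* has $n$ states, some of them initial and some final, and $r$ registers that start at 0. Each transition consists of:

- a source state and a target state;
- a guard $\phi\subseteq\Sigma$;
- $r$ expressions giving the new register values;
- a list of expressions to be emitted.

Each final state also carries a list of expressions to be emitted.

A transition may be taken at position $t$ if $w_t\in\phi$. Its expressions are evaluated on $\omega_t$ and the old register values. The list of a final state is evaluated on $\omega_{|w|+1}$ and the last register values.

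A run is *accepting* if it leads from an initial to a final state. We require all values emitted along accepting runs to lie in $\Sigma$. The machine is *unambiguous* if each string has at most one accepting run, in which case it defines a sanitizer. Its *size* $N$ is the total number of states, registers, transitions and expressions.

Deterministic symbolic automata and transducers [1], [3] are covered with $k=r=0$. Unambiguous nondeterminism provides lookahead of any length. For example, a machine can decode a field if a closing delimiter eventually appears and copy it otherwise. A rule of a Cartesian extended transducer [4] reads several characters, tests each separately and emits functions of all of them. It becomes a chain of our transitions. Registers provide accumulators such as $R\leftarrow10R+(w_t-48)$.

### C. Learning Model

A *membership query* returns the value of the target on a chosen string. An *equivalence query* submits a hypothesis, given as an efficiently evaluable program, and returns either a confirmation or a string on which the hypothesis is wrong. Throughout, $m$ is the length of the longest counterexample.

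**Definition 2.** For $F:\Sigma^*\to\mathbb Q$, strings $x,y$ and an integer $j\ge0$, the *view* $(x,j,y)$ is the function $s\mapsto F(xsy)$ on $\Sigma^j$. Its *length* is $j$ and its *context length* is $|xy|$. A *view learner* is a deterministic algorithm that learns a view exactly from membership and equivalence queries about that view.

A view learner plays the role of the guard generator of [1]. Its running time includes the time needed to evaluate its hypotheses.

## III. Gap Rank

### A. Hankel Rank Is Too Large

The Hankel matrix of $F$ has entry $F(xy)$ in row $x$ and column $y$. Its rank is a lower bound on the number of states of any weighted automaton for $F$, symbolic or not.

Consider the machine with one state and $k=1$ that emits 1 when $w_t=w_{t-1}$ and 0 otherwise. On an input $aa'$ with $a,a'\ne0$, it outputs 01 if $a=a'$ and 00 if not. Under any injective numerical coding of the outputs, these inputs give a submatrix $\alpha I+\beta J$ with $\alpha\neq0$, where $J$ is the all-ones matrix. Its rank is at least $2^\ell-2$. Thus no choice of coding turns this machine into a small weighted automaton.

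### B. A Space of Hankel Matrices

For a string $c$, let $H_c$ be the matrix with entries $H_c[x,y]=F(xcy)$. A *filler* is a finite formal sum $z=\sum_c\lambda_c\,c$ of strings of length at least $k$, with rational coefficients. Put $H_z=\sum_c\lambda_cH_c$.

**Definition 3.** The *k-gap rank* of $F:\Sigma^*\to\mathbb Q$ is the supremum of the rank of $H_z$ over all fillers $z$.

Gap rank is subadditive in $F$. For $k=0$ it equals the Hankel rank, since $H_\varepsilon$ is the Hankel matrix and every column of $H_z$ is a combination of its columns.

**Lemma 1.** *The code of an unambiguous k-lookback transducer with unary guards, n states and r registers has k-gap rank at most $n(r+2)$.*

The reason is that $F(xcy)$ splits into two parts. The contribution of the windows ending inside $xc$ depends on $y$ through a fixed short vector. The contribution of the later windows depends on $x$ only through the states that $x$ reaches. Neither dependence involves $c$, so the bound survives linear combinations. In particular, the machine of Section III-A has 1-gap rank at most 2.

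## IV. Learning Functions of Bounded Gap Rank

Let $F:\Sigma^*\to\mathbb Q$ have $k$-gap rank at most $d$. The algorithm does not need to know $d$.

**Technical Description.** In place of an observation table we maintain the following structure.

**Definition 4.** A *frame* of order $h$ is a triple $(U,V,z)$, where $U$ and $V$ are sets of $h$ nonempty strings and $z$ is a filler, such that $A=H_z[U,V]$ is invertible.

The algorithm starts with the frame $(\emptyset,\emptyset,0)$ of order 0. No frame has order greater than $d$. A frame assigns coordinates to every prefix $x$ and every suffix $y$:

$$\pi(x)=H_z[x,V]\,A^{-1},\qquad \sigma(y)=A^{-1}H_z[U,y].$$

Let $\bar U=U\cup\{\varepsilon\}$ and $\bar V=V\cup\{\varepsilon\}$. For characters $a,b$ and a string $s$, define three matrices.

- $P(a)$ is indexed by $\bar U\times\bar U$. Its row $u$ is $\pi(ua)$, with 0 in column $\varepsilon$.
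- $Q(b)$ is indexed by $\bar V\times\bar V$. Its column $v$ is $\sigma(bv)$, with 0 in row $\varepsilon$.
- $G(s)=H_s[\bar U,\bar V]$. Its entry $(\varepsilon,\varepsilon)$ is $F(s)$.

We extend $P$ and $Q$ to strings by multiplication, with the identity matrix for $\varepsilon$.

A learner for weighted automata would aim for the identity $G(cb)=G(c)Q(b)$. Here that identity is false in general, so we keep its error. For $|c|\ge k$ put

$$E(cb)=G(cb)-G(c)Q(b).\tag{1}$$

We ask only that the error be predictable from the other end of the string. A *defect* of the frame is a triple $(a,c,b)$, with $a,b\in\Sigma$ and $|c|\ge k$, such that

$$E(acb)\ne P(a)E(cb).\tag{2}$$

The next two lemmas show that a defect yields progress and that a frame without defects yields a model.

**Lemma 2.** *Let $(a,c,b)$ be a defect of a frame $(U,V,z)$ of order $h$, and let the two sides of (2) differ in entry $(u,v)$. Then for some $\theta\in\{0,\dots,h+1\}$, the triple $(U\cup\{ua\},\,V\cup\{bv\},\,z+\theta c)$ is a frame of order $h+1$.*

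**Lemma 3.** *If a frame has no defect, then for every string $w$ and every $t$ with $k<t\le|w|$,*

$$G(w_{1..t})=G(w_{1..t-1})\,Q(w_t)+P(w_{1..t-k-1})\,E(w_{t-k..t}).\tag{3}$$

**Forming a Hypothesis.** Recurrence (3) needs $G$ only on strings of lengths $k$ and $k+1$, and it needs $P$ and $Q$ only on single characters. Let $C$ be the set of strings that have been added to $z$. The following views are *active*:

1. $(u,k,v)$ and $(u,k+1,v)$, for $u\in\bar U$ and $v\in\bar V$;
2. $(u,1,cv)$, for $u\in\bar U$, $c\in C$ and $v\in V$;
3. $(uc,1,v)$, for $u\in U$, $c\in C$ and $v\in\bar V$;
4. $(\varepsilon,j,\varepsilon)$, for $0\le j<k$.

For each active view we run a copy of the view learner. We answer its membership queries from the target and suspend it at each equivalence query. The matrix $A$ is obtained by membership queries.

Substituting the current hypotheses of the copies for the views gives matrices $\hat G,\hat P,\hat Q$, and through (1) a matrix $\hat E$. If $|w|\le k$, the hypothesis $\hat F(w)$ is the value given by the copy for $(\varepsilon,|w|,\varepsilon)$. Otherwise it is the entry $(\varepsilon,\varepsilon)$ of $X_{|w|}$, where

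$$X_k=\hat G(w_{1..k}),\qquad X_t=X_{t-1}\,\hat Q(w_t)+\hat P(w_{1..t-k-1})\,\hat E(w_{t-k..t}).\tag{4}$$

This can be evaluated in one pass, storing a short window and two row vectors.

**Processing Counterexamples.** A counterexample $w$ is caused either by a wrong view or by a defect. We first test every active view on every factor of $w$ of the appropriate length. If some copy is wrong, we give it that factor as a counterexample.

Otherwise, we find the first $t$ with $X_t\ne G(w_{1..t})$. We then find a position $i\le t-k-1$ with

$$E(w_{i..t})\ne P(w_i)\,E(w_{i+1..t}).$$

The proof of Theorem 1 shows that $t$ and $i$ exist. The triple $(w_i,\,w_{i+1..t-1},\,w_t)$ is a defect, and Lemma 2 enlarges the frame. A view is a restriction of the target itself, so enlarging the frame never invalidates the work of an existing copy.

**Algorithm 1** Gap rank learning

```
Require: lookback bound k, a view learner

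(U, V, z) ← (∅, ∅, 0)
loop
    start a copy of the view learner for each new active view
    submit the hypothesis (4) as an equivalence query
    if it is accepted then return it
    let w be the counterexample
    if some copy is wrong on a factor s of w then
        resume that copy with counterexample s
    else
        locate a defect in w and enlarge the frame by Lemma 2
```

**Theorem 1.** *Let $F:\Sigma^*\to\mathbb Q$ have k-gap rank at most $d$. Suppose that, on every view of $F$ of length at most $k+1$ and context length at most $m+2d$, the view learner receives at most $\tau$ counterexamples and asks at most $\mu$ membership queries. Put*

$$K=2(d+1)^2+2d^2(d+1)+k .$$

*Then Algorithm 1 learns $F$ exactly, with at most $K\tau+d+1$ equivalence queries and $K\mu+O\big((K\tau+d)K(m+1)\big)$ membership queries. Its running time is polynomial in $d$, $k$, $m$, $\ell$, the bit length of the answers and the running time of the view learner.*

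## V. Learning Sanitizers

### A. From Windows to Whole Strings

To learn a sanitizer we run Algorithm 1 on its code and decode the value of the hypothesis. If that value is not a valid code, the hypothesis returns an error symbol, which counts as a wrong answer. Lemma 1 and Theorem 1 then give our main result.

**Theorem 2.** *Let $\mathcal C$ be a class of unambiguous lookback transducers with unary guards, and let the learner be given the lookback $k$ of the target. Suppose that the views of length at most $k+1$ of members of $\mathcal C$ can be learned in time polynomial in $N$, $\ell$, $k$ and the context length. Then $\mathcal C$ can be learned exactly from membership and equivalence queries in time polynomial in $N$, $\ell$, $k$ and $m$.*

The assumption is also necessary for deterministic learning of any class that contains polynomial-size machines for the views of its members, since a learner for that class is then a view learner. For such classes, lookahead, registers and input length add only a polynomial overhead to the cost of learning a window.

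### B. A Learning Algorithm for Bit-Vector Sanitizers

We now supply a view learner. List the bits of $(s_1,\dots,s_j)\in\Sigma^j$ in *interleaved order*: the lowest bit of each of $s_1,\dots,s_j$, then the next bit of each, and so on. Cutting this list at any point turns a function $g:\Sigma^j\to\mathbb Q$ into a matrix. The *width* of $g$ is the largest rank of these matrices, and the width of a guard is the width of its indicator function.

Width is subadditive and submultiplicative. It does not increase when an argument is fixed or an unused argument is added. Common operations have small width:

| Operation | Width |
|---|---|
| Linear combination of bits (masks, shifts, packing) | at most 2 |
| Bitwise operation on two characters | at most 3 |
| Comparison of two characters, or their sum modulo $2^\ell$ | $O(1)$ |
| Membership in a union of $h$ intervals | $O(h)$ |
| Table lookup indexed by $h$ bits | at most $2^h$ |

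These operations suffice for Base64 and UTF-8 conversion and for the machine of Section III-A.

**Theorem 3.** *Unambiguous k-lookback transducers of size $N$ with unary guards, whose guards and terms have width at most $W\geq1$, can be learned exactly from membership and equivalence queries in deterministic time polynomial in $(NW)^{k+2}$, $k$, $\ell$ and $m$. The learner needs to know only $k$ and $\ell$.*

### C. Guards That Read Two Characters

Terms may read the whole window, so it is natural to ask whether guards may do the same. They may not, under an assumption that follows from the decisional Diffie–Hellman assumption [17].

**Theorem 4.** *Assume that there is a pseudorandom function family computable by circuits of polynomial size, bounded fan-in and logarithmic depth. Then there is a class of deterministic machines without registers, in which each guard tests one bit of $w_t$ and possibly also whether $w_t=w_{t-1}$, with the following properties. Every view of length at most 2 can be learned with one counterexample. No polynomial time algorithm learns the class from membership and equivalence queries.*

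These guards have constant width. Hence both Theorem 2 and Theorem 3 fail for them, already with $k=1$.

## VI. Equivalence Oracles and Cross Checking

One use of inferred models in [1] is to compare two implementations. Equivalence is undecidable for extended symbolic transducers with unrestricted guards [4]. In our class, inequivalence always has a short witness.

**Theorem 5.**

*(a) A nonzero function of k-gap rank at most $d$ is nonzero on some string of length at most $2d+k+1$.*

*(b) Consider two unambiguous k-lookback transducers with unary guards, having $n_i$ states and $r_i$ registers for $i=1,2$. They are equivalent if and only if they agree on all strings of length at most $2n_1(r_1+2)+2n_2(r_2+2)+k+1$.*

*(c) If the target has k-gap rank at most $d$, every incorrect hypothesis of Algorithm 1 has a counterexample of length at most $6d+k+5$.*

By part (c), an equivalence oracle that is complete up to this length guarantees a model that is correct at every length.

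## VII. Related Work

Active learning of automata begins with Angluin [6]. Vilar [8] extended it to subsequential transducers. Argyros et al. [1] treated symbolic automata and, separately, transducers with bounded lookahead. Symbolic automata were studied further by Drews and D'Antoni [9], Argyros and D'Antoni [10], and Fisman, Frenkel and Zilles [11]. We take from [10] the device of running suspended copies of a learner for the labels.

The closest algorithms are those of Beimel et al. [7] for weighted automata and of Suzuki et al. [12] for symbolic weighted automata. Coding output strings as numbers is a standard technique [13], [14]. For $k=0$, Theorem 2 is essentially that coding combined with [12]. These algorithms are polynomial in the Hankel rank, which for $k\ge1$ can be exponential in $\ell$. To our knowledge, gap rank, recurrence (3) and their use in learning are new.

Lemma 2 is an algorithmic form of an observation of Flanders [15]: in a linear space of matrices over a large enough field, every member maps the kernel of a member of maximum rank into its image. The same observation underlies greedy algorithms for the rank of a matrix space [16].

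Lookback transducers are due to Botinčan and Babić [5], whose inference procedure uses the source code. D'Antoni and Veanes [4] proved equivalence decidable for single-valued extended transducers with Cartesian guards and undecidable in general. Our results show that a similar restriction on guards matters for learning. Register automata [20] are complementary to our model, since they test stored values for equality but do not compute with them.

The proof of Theorem 4 is a standard reduction that repeats the input, as in Pitt and Warmuth [19]. Angluin and Kharitonov [21] proved, under cryptographic assumptions, that nondeterministic automata cannot be learned with queries in polynomial time. So unambiguity cannot simply be omitted from Theorem 3.

## VIII. Conclusions and Future Work

We have shown that learning an unambiguous symbolic sanitizer with unary guards reduces to learning its behavior on single windows, even when its Hankel rank is exponential. Three questions remain. The first is whether the dependence on $k$ in Theorem 3 can be made polynomial. The second is whether the method extends to nonlinear terms applied to characters stored for an unbounded time. The third is whether the learned recurrence can be converted efficiently into a small BEK program when one exists.

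## Appendix: Proofs of Theorems and Lemmas

**Proof of Lemma 1.** Add a register $R_0$ with initial value 1, and replace the emission of a value $o$ by the update $R_0\leftarrow BR_0+o$. At the end of an accepting run, $R_0$ holds the code of the output.

Let $\xi=(R_0,\dots,R_r)$. A transition $e$ acts by $\xi\mapsto\xi M_e+g_e(\omega)$, where $M_e$ is a constant matrix. A final state $f$ returns the code $\xi\,\nu_f+g_f(\omega)$, where $\nu_f$ is a constant column vector. The entries of $g_e$ and $g_f$ are fixed linear combinations of terms.

Let $|c|\ge k$. Guards are unary, so whether a sequence of transitions can be taken on a factor depends only on that factor. The accepting runs on $xcy$ are therefore exactly the concatenations $\rho_1\rho_2\rho_3$ in which:

- $\rho_1$ is a run on $x$ from an initial state to some state $p$;
- $\rho_2$ is a run on $c$ from $p$ to some state $q$;
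- $\rho_3$ is a run on $y$ from $q$ to a final state.

The code produced by such a run is

$$\xi(\rho_1\rho_2;xc)\,\beta(\rho_3)+\eta(\rho_3;c,y).$$

Here $\xi(\rho_1\rho_2;xc)$ is the register vector after $xc$, which does not depend on $y$. The column vector $\beta(\rho_3)$ is the product of the matrices $M_e$ along $\rho_3$ and the vector $\nu_f$. The scalar $\eta$ collects the contributions of the $g_e$ along $\rho_3$ and of $g_f$. These are evaluated on windows $\omega_t$ with $t\ge|xc|+1$. Such a window starts at position $t-k\ge|x|+1$, so $\eta$ does not depend on $x$.

By unambiguity, $F(xcy)$ is the sum of the codes of all accepting runs. Grouping the first summands by $q$ and the second by $p$ gives

$$F(xcy)=\sum_q Y_q(x,c)\,b_q(y)+\sum_p a_p(x)\,Z_p(c,y).$$

In this formula, $Y_q(x,c)$ is the sum of $\xi$ over the runs $\rho_1\rho_2$ ending in $q$, and $b_q(y)\in\mathbb Q^{r+1}$ is the sum of $\beta(\rho_3)$ over the runs $\rho_3$ starting in $q$. Likewise, $a_p(x)$ is the number of runs $\rho_1$ ending in $p$, and $Z_p(c,y)$ is the sum of $\eta$ over the runs $\rho_2\rho_3$ starting in $p$.

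Neither $a_p$ nor $b_q$ depends on $c$. For a filler $z=\sum\lambda_cc$ we thus have

$$H_z[x,y]=\sum_q\Big(\sum_c\lambda_cY_q(x,c)\Big)b_q(y)+\sum_pa_p(x)\Big(\sum_c\lambda_cZ_p(c,y)\Big).$$

The first sum has rank at most $n(r+1)$ and the second has rank at most $n$. ∎

**Proof of Lemma 2.** Put $x=ua$ and $y=bv$. By (1),

$$E(acb)-P(a)E(cb)=G(acb)-G(ac)Q(b)-P(a)G(cb)+P(a)G(c)Q(b).$$

Its entry $(u,v)$ is

$$\delta=H_c[x,y]-H_c[x,V]\,\sigma(y)-\pi(x)\,H_c[U,y]+\pi(x)\,H_c[U,V]\,\sigma(y),$$

and $\delta\ne0$ by assumption.

For a variable $\theta$, write $H^\theta=H_z+\theta H_c$ and $A(\theta)=H^\theta[U,V]$. Consider the matrix of order $h+1$

$$M(\theta)=\begin{pmatrix}A(\theta)&H^\theta[U,y]\\ H^\theta[x,V]&H^\theta[x,y]\end{pmatrix}.$$

Since $A(0)=A$ is invertible, for $\theta$ near 0 we have $\det M(\theta)=\det A(\theta)\cdot S(\theta)$, where

$$S(\theta)=H^\theta[x,y]-H^\theta[x,V]\,A(\theta)^{-1}H^\theta[U,y].$$

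When $h=0$, the empty determinant is 1 and the subtracted product is 0.

The derivative of $A(\theta)^{-1}$ at 0 is $-A^{-1}H_c[U,V]A^{-1}$. The product rule and the definitions of $\pi$ and $\sigma$ now give $S'(0)=\delta\neq0$. Hence $\det M(\theta)$ is a nonzero polynomial. Its degree is at most $h+1$, so it is nonzero at one of the $h+2$ points $0,\dots,h+1$.

At that point $M(\theta)$ has no repeated row or column. Therefore $x\notin U$ and $y\notin V$, and we obtain a frame of order $h+1$. ∎

**Proof of Lemma 3.** By (1), $G(w_{1..t})=G(w_{1..t-1})Q(w_t)+E(w_{1..t})$. For $1\le i\le t-k-1$, the factor $w_{i+1..t-1}$ has length at least $k$. As there is no defect, $E(w_{i..t})=P(w_i)E(w_{i+1..t})$. Chaining these equalities gives $E(w_{1..t})=P(w_{1..t-k-1})E(w_{t-k..t})$. ∎

**Proof of Theorem 1.** *Every counterexample yields progress.* Let $\hat F(w)\ne F(w)$, and suppose that no copy is wrong on a factor of $w$. Then $|w|>k$, since otherwise $\hat F(w)$ is the value of a copy on the factor $w$ itself. Moreover, all the matrices $\hat G,\hat P,\hat Q,\hat E$ used in (4) equal their true counterparts.

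It follows that $X_k=G(w_{1..k})$, while $X_{|w|}\ne G(w)$. Let $t>k$ be the first index with $X_t\neq G(w_{1..t})$. Comparing (4) with (1) gives

$$E(w_{1..t})\ne P(w_{1..t-k-1})\,E(w_{t-k..t}).$$

If $E(w_{i..t})=P(w_i)E(w_{i+1..t})$ held for every $i$ with $1\le i\le t-k-1$, the two sides would be equal. So it fails for some such $i$. Since $|w_{i+1..t-1}|\ge k$, this is a defect, and Lemma 2 applies.

*Equivalence queries.* The frame is enlarged at most $d$ times. Each enlargement extends one string of $\bar U$ and one string of $\bar V$ by a single character, and adds a factor of a counterexample to $C$. So $U$, $V$ and $C$ each have at most $d$ members. The strings of $U$ and $V$ have length at most $d$, and those of $C$ have length at most $m$.

An active view stays active. Hence at most $K$ copies are ever started, each on a view of length at most $k+1$ and context length at most $m+2d$. Every copy receives only correct answers and genuine counterexamples, and therefore at most $\tau$ counterexamples. The algorithm thus receives at most $K\tau+d$ counterexamples, and it stops only when its hypothesis is accepted.

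*Membership queries.* The copies ask at most $K\mu$ queries in total. For one counterexample:

- testing the views takes at most $K(m+1)$ queries;
- finding $t$ and $i$ requires $O(m)$ matrices $G(s)$, of at most $(d+1)^2$ entries each;
- enlarging the frame takes $O(d^3)$ queries.

The total per counterexample is $O(K(m+1))$.

*Time.* The coefficients of $z$ are integers of size at most $d^2$. Thus $A^{-1}$, and the matrices $\hat G,\hat P,\hat Q,\hat E$ on single characters or windows, have polynomial bit length. Unrolling (4) expresses $X_t$ as a sum of at most $t+1$ products of at most $t+1$ such matrices. So $X_t$ also has polynomial bit length. All remaining steps are linear algebra on matrices of order at most $d+1$. ∎

**Proof of Theorem 2.** Let $F$ be the code of the target. A membership query to the sanitizer gives $F(w)$. The decoded hypothesis is wrong on $w$ exactly when $\hat F(w)\ne F(w)$. So both oracles for $F$ are available.

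By Lemma 1 we may take $d=n(r+2)=O(N^2)$. The output on $w$ has at most $N(|w|+1)$ characters, so $F(w)$ has $O(\ell N(|w|+1))$ bits. All queried strings have length at most $m+2d+k+1$. The claim follows from Theorem 1. ∎

**Proof of Theorem 3.** We first bound the width of a view $(x,j,y)$ with $j\le k+1$.

As in the proof of Lemma 1, $F(xsy)$ is a sum over the paths of length $|x|+j+|y|$ from an initial to a final state. Each path contributes the product of its guard indicators and its code. For a fixed path, the code is a constant plus a linear combination of values $\gamma(\omega_t)$, with coefficients that do not depend on $s$.

Guards at positions outside $s$ are constant in $s$, and so are terms whose windows do not meet $s$. At most $j+k\le2k+1$ windows meet $s$. The view is therefore a linear combination of functions

$$s\mapsto\phi_1(s_1)\cdots\phi_j(s_j)\,g(s).$$

Here each $\phi_i$ is a guard indicator, and $g$ is either 1 or a term evaluated on a window that meets $s$.

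There are at most $N^j(1+(2k+1)N)$ such functions. In $g$, the arguments outside $s$ are fixed and the others keep their relative order, so $g$ has width at most $W$. Each product thus has width at most $W^{j+1}$, and the view has width at most

$$W'=(2k+2)(NW)^{k+2}.$$

Now regard the view as a function on bit strings of length $j\ell$ in interleaved order, and extend it by 0 to all other lengths. Its Hankel matrix has one block for each cut, and distinct blocks share no rows or columns. Its Hankel rank, which is its 0-gap rank, is therefore at most $(j\ell+1)W'$.

To learn this function, apply Theorem 1 with alphabet $\{0,1\}$ and lookback 0. Views of length at most 1 over this alphabet are learned by at most two membership queries. (The algorithm of [7] could be used instead.) We use each hypothesis only on strings of length $j\ell$, and every counterexample of that length is a genuine counterexample for the extended function.

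This gives a view learner whose time is polynomial in $W'$, $\ell$ and the context length. The proof of Theorem 2 now yields the stated bound. ∎

**Proof of Theorem 4.** Let $g:\{0,1\}^\ell\to\{0,1\}$ be a member of the pseudorandom family. Barrington's theorem [18] states that a bounded fan-in circuit of depth $D$ has an equivalent branching program of width 5 and length $2^{O(D)}$, which reads one input bit in each layer. By padding, all members of the family with input length $\ell$ have programs of the same known length $L=\mathrm{poly}(\ell)$, with $L\ge3$.

Build a machine whose states are the nodes of the program. At step $t$ it tests the bit of $w_t$ that layer $t$ reads, and for $t\ge2$ it also requires $w_t=w_{t-1}$. It emits nothing. It accepts exactly the strings $a^L$ with $g(a)=1$, so its code is the indicator function of this set.

Consider a view $(x,j,y)$ with $j\le2$. If $|xy|+j\ne L$, the view is zero. Otherwise $xy$ contains some character $a$, and the view can equal 1 only at $a^j$. Proposing the zero function and receiving at most one counterexample therefore identifies the view.

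Suppose that the class has a polynomial time learner. Given an oracle for a function $g$, simulate the learner on the indicator function of $\{a^L:g(a)=1\}$. A membership query needs at most one oracle call.

For an equivalence query, or a final hypothesis, draw $\ell$ independent uniform characters $a$ and compare the hypothesis on $a^L$ with $g(a)$. Return a mismatch as the counterexample. If there is no mismatch, stop and answer "pseudorandom". If the learner halts or exceeds its time bound before any hypothesis passes this test, answer "random".

When $g$ belongs to the family, all answers given to the learner are valid. Some hypothesis therefore passes the test whenever the learner succeeds.

When $g$ is uniformly random, all the drawn characters are new to the oracle, except with probability $\mathrm{poly}(\ell)2^{-\ell}$. A hypothesis agrees with $g$ on $\ell$ new points with probability $2^{-\ell}$. So the answer is "pseudorandom" with probability at most $\mathrm{poly}(\ell)2^{-\ell}$. This contradicts pseudorandomness. ∎

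**Proof of Theorem 5.** (a) Start from the frame of order 0 and apply Lemma 2 as long as a defect exists. After at most $d$ steps we reach a frame without defects, in which the strings of $U$ and $V$ have length at most $d$.

Suppose that $F$ vanishes on all strings of length at most $2d+k+1$. Then $G(s)=0$ whenever $|s|\in\{k,k+1\}$, and so $E(s)=0$ whenever $|s|=k+1$. By Lemma 3 and induction, $G(w)=0$ for every $w$ with $|w|\ge k$. Hence $F=0$.

(b) By Lemma 1 and subadditivity, the difference of the two codes has $k$-gap rank at most $n_1(r_1+2)+n_2(r_2+2)$. Apply (a).

(c) Let $e$ be the unit column vector with index $\varepsilon$. For $|w|\ge k$, unrolling (4) gives

$$\hat F(w)=e^{\mathsf T}\hat G(w_{1..k})\,\hat Q(w_{k+1..|w|})\,e+\sum_{t=k+1}^{|w|}e^{\mathsf T}\hat P(w_{1..t-k-1})\,\hat E(w_{t-k..t})\,\hat Q(w_{t+1..|w|})\,e .$$

Let $w=xcy$ with $|c|\ge k$. The first summand, and each summand with $t\le|xc|$, is a row vector depending only on $xc$, multiplied by $\hat Q(y)e$. If $t>|xc|$, then $t-k-1\ge|x|$, so the summand is $e^{\mathsf T}\hat P(x)$ multiplied by a column vector depending only on $cy$.

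The vectors $\hat Q(y)e$ and $e^{\mathsf T}\hat P(x)$ do not depend on $c$, and each has dimension at most $d+1$. As in the proof of Lemma 1, $\hat F$ has $k$-gap rank at most $2(d+1)$. So $F-\hat F$ has $k$-gap rank at most $3d+2$, and (a) gives a counterexample of length at most $6d+k+5$. ∎
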